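\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithmicx,algpseudocode}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Context-Aware Caching for a Crowd:\\ Minimax Regret up to Logarithmic Factors,\\ from Independent to Arbitrary User Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless cache serves all connected users with the same files. It therefore needs to predict their total demand, and errors made on individual users may cancel. In this paper, we determine how much this cancellation is worth in the context-aware caching problem of M\"uller, Atan, van der Schaar and Klein. In each of $T$ time slots, $m$ out of $|F|$ files are cached for at most $U$ users, whose expected demands are $\alpha$-H\"older functions of a $D$-dimensional context. Users arrive in groups of size at most $g$. One group is arbitrary, and the others are independent with unknown, time-invariant distributions, so that $g=U$ covers the original problem. For known $g$ and smoothness, $m\le |F|/2$ and $n:=mT/|F|\ge1$, we characterize the minimax regret jointly in $T$, $U$, $g$, $m$ and $|F|$, up to logarithmic factors. Its leading term for large $T$ is
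$|F|\sqrt g\,U^{\frac{D}{4\alpha+2D}}n^{\frac{\alpha+D}{2\alpha+D}}$,
whereas the original bound is $mU|F|T^{\frac{2\alpha+D}{3\alpha+D}}\log T$. For independent users, this term grows more slowly than $\sqrt U$. For arbitrary arrivals and $\alpha<D$, we also remove the logarithmic factors.
\end{abstract}

\section{Introduction}

Storing popular files at a small base station relieves the rest of a wireless network, provided that the station knows what its users will request. Preferences depend on the users' contexts, the audience changes over time, and only requests for stored files are visible. Cache content placement is hence an online learning problem with partial feedback.

M\"uller, Atan, van der Schaar and Klein~\cite{Mueller} formulated this problem as a contextual bandit in which many users are served in each time slot. Their main theorem bounds the regret of their algorithm m-CAC by
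\begin{align}\label{Eq_old}
O\Big(\Lambda\, m\,U\,|F|\,T^{\frac{2\alpha+D}{3\alpha+D}}\log T\Big).
\end{align}
Here, $U$ is the maximum number of users per slot, $m$ the cache size, $F$ the library, $\alpha$ the H\"older exponent, $D$ the context dimension, and $\Lambda$ the scale of the weighted demands.

For a single user, the smaller exponent $\frac{\alpha+D}{2\alpha+D}$ is known to be optimal~\cite{RZ,PR}. That theory does not say how the regret depends on the size of the audience, which enters in three ways. Firstly, more users provide more observations. Secondly, these observations arrive together, so that a mistake affects many users before it can be corrected. Thirdly, the users share one decision, so that only the \emph{sum} of their prediction errors matters. The third effect has no counterpart when each user receives an individual action. It is also the hardest to exploit, since the audiences on which a file is tested are selected by the algorithm and are not representative.

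In this paper, we quantify the three effects jointly. The contributions are as follows:
\begin{itemize}
\item We introduce an arrival model with a group size $g$. It contains independent and identically distributed (i.i.d.) users for $g=1$, and all arrival sequences of~\cite{Mueller} for $g=U$.
\item We propose an algorithm that corrects a nonparametric predictor by its residuals on earlier audiences. It needs $g$ and the smoothness parameters, but neither the groups nor their distributions. The leading term of its regret bound scales as $\sqrt g\,U^{D/(4\alpha+2D)}$ in $g$ and $U$ (Theorem~\ref{Thm_upper}).
\item For $m\le|F|/2$ and $T\ge|F|/m$, we prove a lower bound that matches up to logarithmic factors for every $g$ and $U$ (Theorem~\ref{Thm_lower}).
\item For arbitrary arrivals and $\alpha<D$, we give a simpler variant that matches this lower bound up to a constant factor (Theorem~\ref{Thm_exact}).
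\end{itemize}

Section~\ref{Sec_related} discusses earlier work and Section~\ref{Sec_model} states the model. The algorithm is given in Section~\ref{Sec_algo}. Sections~\ref{Sec_regret} and~\ref{Sec_memory} treat its regret and memory, Section~\ref{Sec_ext} contains extensions, and Section~\ref{Sec_concl} concludes. All proofs are in the appendices.

\section{Related Work}\label{Sec_related}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.6}
\caption{Leading regret terms for large $T$, without constants and logarithmic factors. Here, $n=mT/|F|$.}
\label{Tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Setting & Regret & Matching lower bound\\ \hline
\cite{Mueller} & Arbitrary arrivals & $mU|F|\,T^{\frac{2\alpha+D}{3\alpha+D}}$ & No\\ \hline
\cite{RZ,PR} & $U=m=1$, fixed $|F|$, i.i.d. contexts & $T^{\frac{\alpha+D}{2\alpha+D}}$ & Yes\\ \hline
This work & Arbitrary arrivals & $|F|\,(Un)^{\frac{\alpha+D}{2\alpha+D}}$ & Yes, if $m\le|F|/2$\\ \hline
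This work & Groups of size $g$ & $|F|\sqrt g\,U^{\frac{D}{4\alpha+2D}}n^{\frac{\alpha+D}{2\alpha+D}}$ & Yes, if $m\le|F|/2$\\ \hline
\end{tabular}
\end{table}

The closest work is~\cite{Mueller}, whose demand model and regret we adopt. Table~\ref{Tab} compares the guarantees.

We first discuss bandits with one context per action. Rigollet and Zeevi~\cite{RZ} and Perchet and Rigollet~\cite{PR} established the optimal exponent for H\"older rewards, and Slivkins~\cite{Slivkins} treated arbitrary context sequences in metric spaces. Nika, Elahi and Tekin~\cite{Nika} extended adaptive discretization to the selection of several arms with Lipschitz outcomes. Their regret is $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$ for a problem-dependent dimension $\bar D$. Batched and parallel feedback are studied in~\cite{JM,Chan}, where each user still receives an individual action.

Qin and Zhang~\cite{QZ} recently obtained the regret $O(\sqrt{mAT\log|\mathcal F|})$ for selecting $m$ out of $A$ arms with a general reward class $\mathcal F$ and rewards in $[0,1]$. Caching fits this framework if the entire audience is regarded as one context and its total demand as one reward. The resulting bound is proportional to the reward range, and thus to $U$. To our knowledge, the optimal dependence on $U$ was not known for either arbitrary or independent arrivals.

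Next, we credit the tools that we use. Refining a partition as observations accumulate follows~\cite{PR,Slivkins}, and optimistic indices follow~\cite{Auer}. Correcting a predictor by its average residual is the difference estimator of survey sampling~\cite{CSW}. Related corrections have been applied to bandits with control variates or surrogate rewards~\cite{VH,Ji}. Our analysis uses symmetrization of self-normalized sums~\cite{Efron} and a union bound in the style of sample compression~\cite{FW}. The lower bound starts from the hypercube method used in~\cite{RZ}, and the confidence levels in Theorem~\ref{Thm_exact} are inspired by MOSS~\cite{AB}. The new steps are a confidence bound for total demand that remains valid under adaptive selection of audiences, and a lower bound for decisions shared by many users.

\section{System Model}\label{Sec_model}

\subsection{Caching Entity and Demands}
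In slot $t=1,\dots,T$, the caching entity sees $U_t\le U$ users. User $i$ has a context $x_{t,i}\in[0,1]^D$ and a service weight $v_{t,i}\in(0,v_{\max}]$, both of which are observed. File $f\in F$ has a known weight $w_f\in(0,w_{\max}]$. The entity selects a set $C_t$ of $m$ files and then observes each user's demand $d_{f,t,i}\in[0,R_{\max}]$ for each $f\in C_t$. Given all arrivals, the demands are independent across files, users and slots, are unaffected by the caching decisions, and have means $\mu_f(x_{t,i})$.

\begin{Assumption}\label{Ass_H}
There are $L>0$ and $\alpha\in(0,1]$ such that $|\mu_f(x)-\mu_f(y)|\le L\|x-y\|^\alpha$ for all $f,x,y$, where the norm is Euclidean.
\end{Assumption}

This is the assumption of~\cite{Mueller}. Nothing is lost by requiring $\alpha\le1$, since a larger exponent forces $\mu_f$ to be constant.

\subsection{User Arrivals}
A \emph{group} is a possibly empty list of users, each described by a context and a service weight. Let $g\in\{1,\dots,U\}$.

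\begin{Assumption}\label{Ass_G}
The audience of slot $t$ consists of groups $\Gamma_{t,0},\Gamma_{t,1},\dots,\Gamma_{t,H}$ of at most $g$ users each. The sequence $(\Gamma_{t,0})_{t\le T}$ is arbitrary and fixed in advance. The groups $\Gamma_{t,h}$ with $t\le T$ and $h\ge1$ are independent, and the distribution of $\Gamma_{t,h}$ does not depend on $t$.
\end{Assumption}

Within a group, sizes, contexts and weights may be dependent in any way. No density is required, and the caching entity is not told who belongs to which group. Taking $g=U$ and $H=0$ allows every arrival sequence, so Assumption~\ref{Ass_G} then adds nothing to the model of~\cite{Mueller}. Taking $g=1$ covers subscribers who connect independently, each with an individual connection probability and context distribution.

\subsection{Formal Problem Formulation}
Let $V_f(t):=\sum_i v_{t,i}\mu_f(x_{t,i})$, and let $C_t^*$ consist of $m$ files with the largest values of $w_fV_f(t)$. The regret is
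\begin{align}
R(T):=\E\sum_{t=1}^T\Big(\sum_{f\in C_t^*}w_fV_f(t)-\sum_{f\in C_t}w_fV_f(t)\Big).
\end{align}
The oracle thus adapts to the realized audience of every slot, as in~\cite{Mueller}. We write
\begin{gather*}
\Lambda:=v_{\max}w_{\max}R_{\max},\qquad L_0:=L/R_{\max},\qquad K:=|F|/m,\qquad n:=T/K,\\
\beta:=\frac{\alpha}{2\alpha+D},\qquad \rho:=\frac\alpha D,\qquad \gamma:=\max\Big\{\frac12-\rho,\,0\Big\},\qquad\lambda:=3\log(3|F|UT).
\end{gather*}
Throughout, we assume $n\ge1$, i.e., there is enough time to cache every file once. In the algorithms and proofs, we rescale so that $v_{\max}=w_{\max}=R_{\max}=1$. This divides the regret by $\Lambda$ and replaces $L$ by $L_0$.

\section{A Residual-Calibrated Caching Algorithm}\label{Sec_algo}

Suppose that a predictor has error at most $\epsilon$ for each user. Its error for the whole audience may then be as large as $U\epsilon$. Under Assumption~\ref{Ass_G}, however, this total error varies between slots by only about $\sqrt{gU}\epsilon$. The common part can be measured in earlier slots and subtracted. Our algorithm, \emph{Residual-Calibrated Caching with Cache Size $m$} (m-RCC), therefore uses each slot in which a file is cached either for \emph{training} the predictor of that file or for \emph{calibrating} it. Its pseudocode is given in Fig.~\ref{Fig_algo}.

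We first define the predictor. Let $J:=\lceil D^{-1}\log_2(UT)\rceil$, $\epsilon_j:=2^{-j\alpha}$ and $N_j:=\lceil\lambda\epsilon_j^{-2}\rceil$. At level $j$, the context space is partitioned into $2^{jD}$ dyadic cubes. Given a set $\cT$ of training slots, the samples of file $f$ are the pairs $(x_{s,i},d_{f,s,i})$ with $s\in\cT$, ordered by slot and user. A cube of level $j<J$ is \emph{ready} if it contains at least $N_j$ samples.

Let $j_f(x)$ be the smallest level $j<J$ at which the cube containing $x$ is not ready, and let $j_f(x):=J$ if there is none. If $j_f(x)=0$, set $\hat\mu_f(x):=1/2$. If $j_f(x)=j\ge1$, let $\hat\mu_f(x)$ be the average demand of the first $N_{j-1}$ samples in the cube of level $j-1$ that contains $x$. The uncertainty about the audience of slot $t$ is measured by
\begin{align}
q_f(t):=\sum_{i=1}^{U_t}\epsilon_{j_f(x_{t,i})}^2,
\end{align}
computed from the training slots before $t$.

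Next, we define the control function. With $G:=\min\{g\lambda,U\}$ and $r:=U/G$, let
\begin{align}\label{Eq_Phi}
\Phi(k):=3k\sqrt U\Big(\frac{\lambda}{kU}\Big)^{\beta}+2\lambda\sqrt G\,\big(r+r^\gamma k^{1-\rho}\big),\qquad \varphi(k):=\frac{\Phi(k)}k .
\end{align}
The function $\Phi$ is nondecreasing and $\varphi$ is nonincreasing. If $f$ is cached for the $k$-th time in slot $t$, the slot is used for training when $\sqrt{q_f(t)}>4\varphi(k)$, and for calibration otherwise.

Finally, we define the index. Suppose that $f$ has been cached $k$ times before slot $t$. Let $\cT$ be the set of all its training slots so far. Let $\cW$ be the set of calibration slots among its cachings with numbers in $(k/2,k]$. If $\cW=\emptyset$, set $I_f(t):=U$. Otherwise, set $I_f(t):=\hat V_f(t)+b_f(t)$, where
\begin{align}
\hat V_f(t)&:=\sum_{i}v_{t,i}\hat\mu_f(x_{t,i})+\frac1{|\cW|}\sum_{s\in\cW}\sum_i v_{s,i}\big(d_{f,s,i}-\hat\mu_f(x_{s,i})\big),\label{Eq_est}\\
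b_f(t)&:=3\sqrt{U\lambda/k}+7\kappa\sqrt G\Big(\sqrt{q_f(t)}+8\varphi(k)\Big).\label{Eq_bonus}
\end{align}
Both sums in~\eqref{Eq_est} use the current predictor, and $\kappa$ is an input parameter.

\begin{figure}[!t]
\textbf{m-RCC: Residual-Calibrated Caching}
\begin{algorithmic}[1]
\State Input: $T$, $U$, $g$, $\alpha$, $\kappa$. Set $k_f=0$ for all $f\in F$
\For{$t=1,\dots,T$}
\State Observe the contexts and service weights of the audience
\State Compute $q_f(t)$ and $I_f(t)$ for all $f\in F$
\State Cache $m$ files with the largest $w_fI_f(t)$, breaking ties in a fixed order
\For{each cached file $f$}
\State Increase $k_f$ by one
\State Assign slot $t$ to training if $\sqrt{q_f(t)}>4\varphi(k_f)$, and to calibration otherwise
\State Observe and record the demands for $f$
\EndFor
\EndFor
\end{algorithmic}
\caption{Pseudocode of m-RCC.}\label{Fig_algo}
\end{figure}

\section{Analysis of the Regret}\label{Sec_regret}

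The regret per file is governed by $\Psi:=\Psi_1+\Psi_2+\Psi_3+\Psi_4$, where
\begin{align}
\Psi_1:=\sqrt{gU}\,n\,(Un)^{-\beta},\qquad\Psi_2:=\sqrt{Un},\qquad\Psi_3:=g\,(U/g)^\gamma n^{1-\rho},\qquad\Psi_4:=U.
\end{align}
The first term is the cost of learning context-specific popularity from noisy demands, and the second that of learning average popularity. The third arises because a whole group may appear at an unexplored context. The fourth is the cost of trying a file once.

\begin{Theorem}[Upper bound for $R(T)$]\label{Thm_upper}
Let Assumptions~\ref{Ass_H} and~\ref{Ass_G} hold and let $n\ge1$. If m-RCC is run with $\kappa\ge2(1+L_0D^{\alpha/2})$, then
\begin{align*}
R(T)\le C\kappa\Lambda|F|\Big(\lambda(\Psi_1+\Psi_2)+\lambda^3(\Psi_3+\Psi_4)\Big),
\end{align*}
where $C$ is an absolute constant.
\end{Theorem}

The proof is given in Appendix~\ref{App_upper}. The next theorem shows that each of the four terms is necessary.

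\begin{Theorem}[Lower bound for $R(T)$]\label{Thm_lower}
Let $m\le|F|/2$, $n\ge1$ and $1\le g\le U$. For every algorithm, there is an instance satisfying Assumptions~\ref{Ass_H} and~\ref{Ass_G} on which
\begin{align*}
R(T)\ge\frac{c\,\Lambda|F|\,\Psi}{\log K},
\end{align*}
where $c>0$ depends only on $L_0$. If $g=1$, the users can be taken i.i.d. If $g=U$, the arrival sequence can be taken deterministic and the divisor $\log K$ can be omitted.
\end{Theorem}

The proof is given in Appendix~\ref{App_lower}. Under the conditions of Theorem~\ref{Thm_lower}, the minimax regret is therefore $\Lambda|F|\Psi$ up to logarithmic factors, however $U$, $g$, $m$ and $|F|$ scale with $T$. At the two ends of the range of $g$, it equals
\begin{align}
&\tilde\Theta\Big(\Lambda|F|\Big[(Un)^{\frac{\alpha+D}{2\alpha+D}}+Un^{1-\frac\alpha D}\Big]\Big)&&\text{for arbitrary arrivals,}\label{Eq_arb}\\
&\tilde\Theta\Big(\Lambda|F|\Big[U^{\frac{D}{4\alpha+2D}}n^{\frac{\alpha+D}{2\alpha+D}}+\sqrt{Un}+U\Big]\Big)&&\text{for i.i.d. users.}\label{Eq_iid}
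\end{align}
The rate~\eqref{Eq_arb} concerns the model of~\cite{Mueller} itself, and its leading term has a smaller exponent than~\eqref{Eq_old} in each of $T$, $U$, $m$ and $|F|$. Independence reduces the leading term by a further factor $\sqrt U$. For example, let $\alpha=1$ and $D=2$. The dependence $UT^{4/5}$ in~\eqref{Eq_old} then becomes $U^{3/4}T^{3/4}$ in the leading term of~\eqref{Eq_arb} and $U^{1/4}T^{3/4}$ in that of~\eqref{Eq_iid}.

\section{Memory Requirements}\label{Sec_memory}
At most $mUT$ demands are observed. Each is either kept for calibration or added to the counters of at most $J\le\lambda$ cubes. Together with the contexts, $O((\lambda m+D)UT)$ numbers suffice. This bound is larger than that of m-CAC, which is sublinear in $T$. The reason is that m-RCC evaluates its current predictor on earlier audiences.

\section{Extensions}\label{Sec_ext}

\subsection{Removing the Logarithms for Arbitrary Arrivals}
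For $g=U$, calibration can be omitted. The variant m-RCC$_0$ uses every slot for training. Let $\epsilon_*:=\max\{(Un)^{-\beta},n^{-\rho}\}$, and let $J_*$ be the smallest $j\ge0$ with $\epsilon_j\le\epsilon_*$. Levels are replaced by \emph{stages} $j=0,1,2,\dots$, where stage $j$ uses the cubes of level $\min\{j,J_*\}$ and the parameters
\begin{align*}
\bar\epsilon_j:=\epsilon_{\min\{j,J_*\}},\qquad \bar N_j:=\big\lceil(1+|J_*-j|)\,\bar\epsilon_j^{\,-2}\big\rceil .
\end{align*}
Readiness, $j_f(x)$ and $\hat\mu_f(x)$ are defined as before, with $\bar N_j$ in place of $N_j$ and with no largest stage. The index is $I_f(t):=\sum_iv_{t,i}\big(\hat\mu_f(x_{t,i})+\kappa\bar\epsilon_{j_f(x_{t,i})}\big)$, where $\kappa=2(1+L_0D^{\alpha/2})$.

\begin{Theorem}[Bound for $R(T)$ without logarithmic factors]\label{Thm_exact}
Let Assumption~\ref{Ass_H} hold with $\alpha<D$ and let $n\ge1$. For every arrival sequence fixed in advance, m-RCC$_0$ satisfies
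\begin{align*}
R(T)\le C'\Lambda|F|\Big[(Un)^{\frac{\alpha+D}{2\alpha+D}}+Un^{1-\frac\alpha D}\Big],
\end{align*}
where $C'$ depends only on $\alpha$, $D$ and $L_0$.
\end{Theorem}

The proof is given in Appendix~\ref{App_exact}. By Theorem~\ref{Thm_lower}, this is optimal up to a constant when $m\le|F|/2$. The condition $\alpha<D$ excludes only $\alpha=D=1$, where~\eqref{Eq_arb} still applies.

\subsection{Unknown H\"older Constant}
The algorithm of~\cite{Mueller} needs $\alpha$ but not $L$. The same holds for m-RCC if we choose $\kappa=\lambda$. Theorem~\ref{Thm_upper} then applies as soon as $\lambda\ge2(1+L_0D^{\alpha/2})$, at the price of one more logarithmic factor.

\section{Conclusion}\label{Sec_concl}
We determined the minimax regret of context-aware caching up to logarithmic factors, for caches that hold at most half of the library and for arrivals ranging from independent to arbitrary. The leading term is proportional to the square root of the group size. It is attained by calibrating a predictor on earlier audiences. Our results are theoretical and include no numerical evaluation. Closing the logarithmic gap for $g<U$ and adapting to an unknown $g$ remain open.

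\appendices

\section{Proof of Theorem~\ref{Thm_upper}}\label{App_upper}

We call the groups of slot $t$, together with their demands for all files, the \emph{record} of slot $t$. Records are independent and do not depend on the algorithm. For a function $e$ on $[0,1]^D$, let
\begin{align*}
\Sigma_e(t):=\sum_iv_{t,i}e(x_{t,i}),\qquad Q_e(t):=\sum_ie(x_{t,i})^2 .
\end{align*}

\subsection{Cancellation on Adaptively Selected Audiences}

The following lemma is the main step. The sets $\cT$ and $\cW$ depend on the data in a complicated way, but they can be described by $O(|\cW|\log T)$ bits. Averaging over $\cW$ reduces the cost of this description to a logarithm.

\begin{Lemma}\label{Lem_cancel}
With probability at least $1-3|F|Te^{-\lambda}$, the following holds for all $f$ and $t$ for which the sets used by m-RCC satisfy $\cW\ne\emptyset$ and $|\cT|\le|\cW|$. With $e=\hat\mu_f-\mu_f$,
\begin{align}\label{Eq_cancel}
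\frac1{|\cW|}\sum_{s\in\cW}|\Sigma_e(t)-\Sigma_e(s)|\le7\sqrt{G\bar Q},\qquad\bar Q:=Q_e(t)+\max_{s\in\cW}Q_e(s).
\end{align}
\end{Lemma}

\begin{proof}
First fix a function $e$ and slots $s\ne t$. Let $a_{t,h}$ be the contribution of $\Gamma_{t,h}$ to $\Sigma_e(t)$. By the Cauchy--Schwarz inequality, $\sum_{h\ge0}a_{t,h}^2\le gQ_e(t)$. Define, with $0/0:=0$,
\begin{align*}
Z_e(s,t):=\frac{\big(\sum_{h\ge1}(a_{t,h}-a_{s,h})\big)^2}{4\sum_{h\ge1}(a_{t,h}-a_{s,h})^2}.
\end{align*}
Bounding the contribution of group $0$ separately gives
\begin{align}\label{Eq_pair}
|\Sigma_e(t)-\Sigma_e(s)|\le\Big(\sqrt{8Z_e(s,t)}+\sqrt2\Big)\sqrt{g\,\big(Q_e(t)+Q_e(s)\big)} .
\end{align}

The differences $a_{t,h}-a_{s,h}$, $h\ge1$, are independent and symmetric. Given their absolute values, $Z_e(s,t)=\xi^2/4$ for a sum $\xi$ of independent signs whose squared coefficients add up to at most one. Hence $\E\exp(y\xi)\le\exp(y^2/2)$ for all $y$. With an independent standard normal variable $\mathcal N$, we obtain
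\begin{align*}
\E\exp Z_e(s,t)=\E\exp(\xi\mathcal N/\sqrt2)\le\E\exp(\mathcal N^2/4)=\sqrt2 .
\end{align*}
Let $\psi_e(t)$ be the conditional expectation of $\exp Z_e(s,t)$ given the groups of slot $t$. By Assumption~\ref{Ass_G}, it does not depend on $s$, and $\E\psi_e(t)\le\sqrt2$.

Now fix $f$ and $t$. The error function used by the algorithm in slot $t$ is determined by earlier records, and is thus independent of record $t$. By Markov's inequality, it satisfies
\begin{align}\label{Eq_psi}
\log\psi_e(t)\le\lambda+\log\sqrt2
\end{align}
except with probability $e^{-\lambda}$.

Next, fix \emph{deterministic} disjoint sets $\cT,\cW\subseteq\{1,\dots,t-1\}$ with $|\cW|=\omega\ge1$ and $|\cT|\le\omega$. Let $e$ be the error of the predictor built from the records in $\cT$, whether or not $f$ was cached in those slots. Given these records and record $t$, the variables $\exp(Z_e(s,t))/\psi_e(t)$, $s\in\cW$, are independent with mean one. Markov's inequality for their product shows that
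\begin{align}\label{Eq_compress}
\frac1\omega\sum_{s\in\cW}Z_e(s,t)\le\log\psi_e(t)+2\log T+\lambda
\end{align}
except with probability $T^{-2\omega}e^{-\omega\lambda}$. There are at most $T^{2\omega}$ such pairs of sets for each $\omega$. Therefore,~\eqref{Eq_compress} holds for all pairs at once, except with probability $\sum_{\omega\ge1}e^{-\omega\lambda}\le2e^{-\lambda}$.

In particular, it holds for the pair selected by the algorithm. By~\eqref{Eq_psi} and $\lambda\ge2\log T+1$, the average of $Z_e(s,t)$ over $\cW$ is then at most $3\lambda$. By~\eqref{Eq_pair} and Jensen's inequality, the left side of~\eqref{Eq_cancel} is at most $(\sqrt{24\lambda}+\sqrt2)\sqrt{g\bar Q}\le7\sqrt{g\lambda\bar Q}$. It is also always at most $\sqrt{2U\bar Q}$, by the Cauchy--Schwarz inequality. A union bound over $f$ and $t$ completes the proof.
\end{proof}

\subsection{The Good Event}

We use the Azuma--Hoeffding inequality in the following form. Suppose that at most $N$ terms $v(d_{f,s,i}-\mu_f(x_{s,i}))$ with $v\in[0,1]$ are added, and that each term and its weight are selected before the demand is seen. Then the sum exceeds $y$ in absolute value with probability at most $2\exp(-2y^2/N)$. This applies to training and to calibration, because slots are assigned before their demands are observed.

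There are at most $2UT$ cubes of level less than $J$. For a cube $p$, let $\nu_p$ be the expected number of users in $p$ from the groups $h\ge1$ of one slot. At each level, $\sum_p\nu_p\le U$. Consider the following events.
\begin{itemize}
\item[(E1)] For every file and every ready cube, of level $j$ say, the average of $d_{f,s,i}-\mu_f(x_{s,i})$ over the first $N_j$ samples is at most $\epsilon_j$ in absolute value.
\item[(E2)] For every $f$ and $k$, the corresponding set $\cW$ satisfies
$\big|\sum_{s\in\cW}\sum_iv_{s,i}(d_{f,s,i}-\mu_f(x_{s,i}))\big|\le\sqrt{kU\lambda/2}$.
\item[(E3)] In every slot, each cube $p$ of level less than $J$ contains at most $2\nu_p+2G$ users.
\item[(E4)] The conclusion of Lemma~\ref{Lem_cancel} holds.
\end{itemize}

Events (E1) and (E2) fail with probability at most $4|F|UTe^{-\lambda}$ and $2|F|Te^{-\lambda}$, respectively. For (E3), let $Y$ count the users in $p$ from the groups $h\ge1$ of a given slot. Since $Y/g$ is a sum of independent variables in $[0,1]$, we have $\E\exp(Y/g)\le\exp(2\nu_p/g)$. Thus $Y\le2\nu_p+g\lambda$ except with probability $e^{-\lambda}$. Including group $0$, the count is then at most $\min\{U,2\nu_p+2g\lambda\}\le2\nu_p+2G$. Hence (E3) fails with probability at most $2UT^2e^{-\lambda}$.

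The total failure probability is at most $11|F|UT^2e^{-\lambda}\le1/T$, which contributes at most $mU\le|F|\Psi_4$ to the regret. From now on, we assume (E1)--(E4). By (E1), Assumption~\ref{Ass_H} and $\epsilon_{j-1}\le2\epsilon_j$, we have at all times
\begin{align}\label{Eq_point}
|\hat\mu_f(x)-\mu_f(x)|\le\kappa\,\epsilon_{j_f(x)} .
\end{align}

\subsection{Uncertainty in the Training Slots}

\begin{Lemma}\label{Lem_pot}
For each file $f$, the sum of $\sqrt{q_f(s)}$ over its first $k$ training slots is at most $\Phi(k)$.
\end{Lemma}

\begin{proof}
Assign each user in these slots to the level $j_f(x)$ that holds at the start of the slot, and to the cube of that level containing the user's context $x$. Call the user \emph{closing} if the level is less than $J$ and this cube becomes ready in that slot. Call all other users \emph{regular}. Since the square root is subadditive, we may treat the two kinds separately.

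A cube of level $j<J$ is assigned fewer than $N_j$ regular users, and $N_j\epsilon_j^2\le2\lambda$. Let $j_0$ be the smallest $j\ge0$ with $2^{j(2\alpha+D)}\ge kU/\lambda$. Then $j_0\le J$. The regular users contribute to $\sum_sq_f(s)$ at most
\begin{align*}
2\lambda\sum_{j<j_0}2^{jD}+kU\epsilon_{j_0}^2\le5kU\Big(\frac\lambda{kU}\Big)^{2\beta}.
\end{align*}
By the Cauchy--Schwarz inequality, their contribution to $\sum_s\sqrt{q_f(s)}$ is at most the first term of~\eqref{Eq_Phi}.

For the closing users, fix a level $j<J$ and write $y=2^{jD}$, so that $\epsilon_j=y^{-\rho}$. Each cube becomes ready only once. Hence closing users of this level occur in at most $\min\{k,y\}$ slots, and by (E3) there are at most $\min\{kU,2U+2Gy\}$ of them. They contribute at most
\begin{align}\label{Eq_closing}
y^{-\rho}\sqrt{\min\{k,y\}\,\min\{kU,\,2U+2Gy\}} .
\end{align}
If $y\le r$, this is at most $2\sqrt{Ur}=2\sqrt G\,r$. If $y>r$, it is at most $2\sqrt G$ times
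\begin{align*}
y^{-\rho}\sqrt{\min\{k,y\}\min\{kr,y\}}=
\begin{cases}
y^{1-\rho},&y\le k,\\
\sqrt k\,y^{1/2-\rho},&k\le y\le kr,\\
k\sqrt r\,y^{-\rho},&y\ge kr.
\end{cases}
\end{align*}
Each case is at most $r^\gamma k^{1-\rho}$. Summing~\eqref{Eq_closing} over the $J\le\lambda$ levels gives the second term of~\eqref{Eq_Phi}.
\end{proof}

\begin{Lemma}\label{Lem_conf}
If $f$ has been cached $k\ge1$ times before slot $t$, then $\cW\neq\emptyset$ and $|\hat V_f(t)-V_f(t)|\le b_f(t)$.
\end{Lemma}

\begin{proof}
Every $s\in\cT$ has $\sqrt{q_f(s)}>4\varphi(k)$, since $\varphi$ is nonincreasing. Lemma~\ref{Lem_pot} and the monotonicity of $\Phi$ give $4\varphi(k)|\cT|\le\Phi(k)$. Thus $|\cT|\le k/4$. At least $k/2$ integers lie in $(k/2,k]$, so $|\cW|\ge k/4\ge|\cT|$.

Let $e=\hat\mu_f-\mu_f$ be the current error. By~\eqref{Eq_point}, $Q_e(t)\le\kappa^2q_f(t)$. A slot $s\in\cW$ was caching number $k'$ for some $k'\in(k/2,k]$, and $j_f(x)$ never decreases over time. Therefore,
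\begin{align*}
\sqrt{Q_e(s)}\le\kappa\sqrt{q_f(s)}\le4\kappa\varphi(k')\le8\kappa\varphi(k).
\end{align*}
By~\eqref{Eq_est},
\begin{align*}
\hat V_f(t)-V_f(t)=\frac1{|\cW|}\sum_{s\in\cW}\sum_iv_{s,i}\big(d_{f,s,i}-\mu_f(x_{s,i})\big)+\frac1{|\cW|}\sum_{s\in\cW}\big(\Sigma_e(t)-\Sigma_e(s)\big).
\end{align*}
Events (E2) and (E4) bound the two terms by the two terms of~\eqref{Eq_bonus}.
\end{proof}

\subsection{Summing the Regret}
By Lemma~\ref{Lem_conf}, $I_f(t)\ge V_f(t)$ for all $f$ and $t$. Since $C_t$ maximizes the weighted sum of indices, the regret of slot $t$ is at most $\sum_{f\in C_t}(I_f(t)-V_f(t))$. Each term is at most $U$ at the first caching of $f$, and at most $2b_f(t)$ afterwards.

Let $f$ be cached $k_f$ times in total. Lemma~\ref{Lem_pot} and the rule for calibration slots give
\begin{align*}
\sum_{t:f\in C_t}\sqrt{q_f(t)}\le\Phi(k_f)+4\sum_{k\le k_f}\varphi(k)\le5\sum_{k\le k_f}\varphi(k).
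\end{align*}
Hence $f$ contributes at most $U+12\sqrt{U\lambda k_f}+182\kappa\sqrt G\sum_{k\le k_f}\varphi(k)$. Since $\beta\le1/3$ and $\sum_{k\le T}1/k\le\lambda$,
\begin{align*}
\sqrt G\sum_{k\le k_f}\varphi(k)\le5\sqrt{GU}\,(\lambda/U)^\beta k_f^{1-\beta}+2\lambda^2\big(U+G^{1-\gamma}U^\gamma k_f^{1-\rho}\big).
\end{align*}
These bounds are concave in $k_f$, and $\sum_fk_f=mT=|F|n$. By Jensen's inequality, we may replace each $k_f$ by $n$. The theorem follows from $G\le g\lambda$ and $\lambda^{1/2+\beta}\le\lambda$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{Thm_lower}}\label{App_lower}

\subsection{Two Families of Instances}
All weights equal one and all demands are Bernoulli. We declare $m$ files to be \emph{reference} files and the other $F':=|F|-m\ge|F|/2$ files to be \emph{uncertain}. Let
\begin{align*}
p_0:=\frac m{8F'},\qquad \ell:=\log\frac2{p_0}\in[\log16,\,5\log K].
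\end{align*}
An instance has positive integer parameters $a,H,M$ and an amplitude $\epsilon\le\min\{1/4,L_0M^{-\rho}/8\}$. Choose $2M$ grid points $x_c^{+},x_c^{-}$, $c=1,\dots,M$, at mutual distances of at least $M^{-1/D}/4$. We call $c$ a \emph{site}. Each slot has $H$ i.i.d. groups, each of $a$ users with a common context. The parameters $\theta_{f,c}$ of the uncertain files are drawn independently.
\begin{itemize}
\item \emph{Sparse family.} Here $H=1$, and the context is uniform on the points $x_c^+$. We let $\theta_{f,c}$ be Bernoulli with mean $\pi:=m/(4F')$ and set $\mu_f(x_c^+)=\frac12+\epsilon\theta_{f,c}$. Let $\tau:=1/2$.
\item \emph{Dense family.} Here $H\ge100\ell$ and $M\ge100\ell^2$, and the contexts are uniform on all $2M$ points. We let $\theta_{f,c}$ be a uniform sign and set $\mu_f(x_c^{\pm})=\frac12\pm\epsilon\theta_{f,c}$. Let $S_H$ denote a sum of $H$ independent uniform signs, and let $\tau$ be the smallest point of its support with $\Prob(S_H>\tau)\le p_0$. Then $0\le\tau\le H$.
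\end{itemize}
Reference files have the constant mean $\frac12+\epsilon\tau/H$. All means lie in $[1/4,3/4]$ and satisfy the H\"older condition on the chosen points. We extend them to $[0,1]^D$ by $x\mapsto\min_y\{\mu_f(y)+L_0\|x-y\|^\alpha\}$, with the minimum over these points, and truncate to $[1/4,3/4]$. Then Assumption~\ref{Ass_H} holds.

\begin{Lemma}\label{Lem_slot}
Let $z_t:=H(t-1)/(KM)$ and suppose that $\min\{1,a\epsilon^2\}z_t\le2^{-20}$. Averaged over $\theta$, the expected regret of any algorithm in slot $t$ is at least $c_1ma\epsilon$ in the sparse family and at least $c_1ma\epsilon\sqrt{H/\ell}$ in the dense family. Here, $c_1>0$ is an absolute constant.
\end{Lemma}

For the dense family, we need three facts about sums of signs.

\begin{Lemma}\label{Lem_signs}
In the dense family, let $A(y):=\max\{y-\tau,0\}$ and $\bar A:=\E A(S_H)$. Let $\sigma_1,\dots,\sigma_H$ be independent uniform signs.
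\begin{itemize}
\item[(a)] $\bar A\ge\frac12e^{-10}p_0\sqrt{H/\ell}$.
\item[(b)] For $b\in[-1,1]^H$, we have $\E A(\sum_hb_h\sigma_h)\le2\bar A\sqrt{(\|b\|_1+1)/H}$.
\item[(c)] If $(\sigma_h,\sigma_h')$ are i.i.d. pairs of uniform signs with correlation $\delta$, then
$\E\big[A(\sum_h\sigma_h)\mathbf 1\{\sum_h\sigma'_h>\tau\}\big]\le\bar A\,p_0\,e^{11\ell|\delta|}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Let $y_1:=\sqrt{2H\ell}$ and $s:=\lfloor\sqrt{H/\ell}\rfloor$. By the choice of $\tau$ and Hoeffding's inequality, $\Prob(\tau\le S_H\le y_1)\ge p_0-e^{-\ell}=p_0/2$. For support points $0\le y\le y_1+2s-2$,
\begin{align*}
\frac{\Prob(S_H=y+2)}{\Prob(S_H=y)}=\frac{H-y}{H+y+2}\ge1-5\sqrt{\ell/H}\ge e^{-10\sqrt{\ell/H}} .
\end{align*}
Applying this $s$ times gives $\Prob(S_H\ge\tau+2s)\ge e^{-10}p_0/2$. The claim follows from $2s\ge\sqrt{H/\ell}$.

(b) Let $u:=\max\{1,\lceil\|b\|_1\rceil\}$. The extreme points of $\{b':\|b'\|_\infty\le1,\ \|b'\|_1\le u\}$ have $u$ entries $\pm1$ and zeros elsewhere. By convexity, the left side is at most $\E A(S_u)$.

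Now form $u$ disjoint blocks of $\lfloor H/u\rfloor$ signs within $S_H$. Each block sum is a uniform sign times an independent absolute value with mean $\chi$. Khintchine's inequality $\E|S_k|\ge\sqrt{k/2}$~\cite{Szarek}, together with $\E|S_1|=1$, gives $\chi\ge\max\{1,\frac12\sqrt{H/u}\}$. Jensen's inequality over the absolute values and the unused signs yields $\bar A\ge\E A(\chi S_u)$. This is at least $\chi\,\E A(S_u)$, since $\chi\ge1$ and $\tau\ge0$. The claim follows from $u\le\|b\|_1+1$.

(c) The two-function hypercontractive inequality~\cite[Sec.~10.1]{OD} states that
$\E[f_1(\sigma)f_2(\sigma')]\le\|f_1\|_{1+|\delta|}\|f_2\|_{1+|\delta|}$
for real functions on $\{-1,1\}^H$, with norms under the uniform distribution. (For $\delta<0$, replace $\sigma'$ by $-\sigma'$.) The indicator has norm at most $p_0^{1/(1+|\delta|)}\le p_0e^{\ell|\delta|}$.

For the other factor, $\|A(S_H)\|_2\le\sqrt H$. By (a) and $\ell\ge\log16$, we have $1\le\sqrt H/\bar A\le e^{10+\ell}\sqrt\ell\le e^{5\ell}$. Interpolation between the $1$-norm and the $2$-norm gives
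$\|A(S_H)\|_{1+|\delta|}\le\bar A(\sqrt H/\bar A)^{2|\delta|}\le\bar Ae^{10\ell|\delta|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem_slot}]
We first bound the available information. The history before slot $t$ includes the internal randomness of the algorithm. Let $\eta_{f,c}$ be the total variation distance between its distributions under the two values of $\theta_{f,c}$, and let $\eta$ be the average of $\eta_{f,c}$ over all uncertain files and sites. Let $Y_{f,c}$ count the groups that appeared at site $c$ before slot $t$ while $f$ was cached. Write $\E_0$ for expectation given the smaller value of $\theta_{f,c}$.

Fix the other parameters for the moment. The two distributions agree on histories with $Y_{f,c}=0$. By the chain rule, their Kullback--Leibler divergence is at most $22a\epsilon^2\E_0Y_{f,c}$. Pinsker's inequality, followed by averaging over the other parameters, gives
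\begin{align*}
\eta_{f,c}\le\min\Big\{\E_0Y_{f,c},\ 4\epsilon\sqrt{a\,\E_0Y_{f,c}}\Big\}.
\end{align*}
The smaller value has probability at least $1/2$, and $\sum_{f,c}Y_{f,c}\le mH(t-1)$. Thus the average of $\E_0Y_{f,c}$ is at most $4z_t$. By concavity, $\eta\le\min\{4z_t,8\epsilon\sqrt{az_t}\}\le2^{-7}$.

Write $V_f(t)=aH/2+a\epsilon X_f$, so that $X_f=\tau$ for reference files. Call $\sum_{f\in C}(X_f-\tau)$ the \emph{gain} of a cache $C$. The regret is $a\epsilon$ times the difference between the gains of the oracle and the algorithm. The gain of the oracle is at least
\begin{align}\label{Eq_oracle}
\sum_{f}\max\{X_f-\tau,0\}\Big(1-\frac1m\sum_{f'\ne f}\mathbf 1\{X_{f'}>\tau\}\Big),
\end{align}
with both sums over uncertain files. Indeed, if at most $m$ files exceed $\tau$, the oracle can cache all of them and fill up with reference files. Otherwise,~\eqref{Eq_oracle} is nonpositive.

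In the sparse family,~\eqref{Eq_oracle} has mean at least $\frac12F'\pi(1-F'\pi/m)=3m/32$. Given the current site $c$, let $P_1$ and $P_0$ be the probabilities that $f$ is cached when $\theta_{f,c}=1$ and $\theta_{f,c}=0$. The algorithm's expected gain from $f$ is $\frac12(\pi P_1-(1-\pi)P_0)\le\frac\pi2\eta_{f,c}$. Its total expected gain is thus at most $m\eta/8$, and the difference is at least $m/16$.

In the dense family, let group $h$ have context $x_{c_h}^{\sigma_h}$, so that $X_f=\sum_h\sigma_h\theta_{f,c_h}$. Given $\theta$, each $X_f$ is distributed as $S_H$, and the summands of $X_f$ and $X_{f'}$ have correlation $\delta=\frac1M\sum_c\theta_{f,c}\theta_{f',c}$. Since $M\ge100\ell^2$,
\begin{align*}
\E e^{11\ell|\delta|}\le2e^{121\ell^2/(2M)}\le4 .
\end{align*}
By Lemma~\ref{Lem_signs}(c), the mean of~\eqref{Eq_oracle} is at least $F'\bar A(1-4p_0F'/m)=F'\bar A/2$.

Let $\hat\theta_{f,c}$ be the conditional mean of $\theta_{f,c}$ given the history. Then $\E|\hat\theta_{f,c}|=\eta_{f,c}$. The cache is determined by the history and the current contexts, so the algorithm's expected gain is at most $\sum_f\E A(\sum_h\sigma_h\hat\theta_{f,c_h})$. The signs and sites are independent of each other and of the history. By Lemma~\ref{Lem_signs}(b) and Jensen's inequality, this sum is at most
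\begin{align*}
2F'\bar A\sqrt{\eta+1/H}\le F'\bar A/4,
\end{align*}
where we used $H\ge100\ell>2^7$. The difference of the gains is at least $F'\bar A/4$, and Lemma~\ref{Lem_signs}(a) completes the proof.
\end{proof}

\subsection{Choice of the Parameters}
Let $c_0:=\min\{2^{-10},L_0/16\}$. Below, $\gtrsim$ hides constants that depend only on $L_0$. We use $mT=|F|n$ and $z_t\le Hn/M$. It suffices to treat each term of $\Psi$ separately.

\emph{Terms $\Psi_2$ and $\Psi_4$.} Use the sparse family with $M=1$ and $a=U$. All users have the same deterministic context, so they are i.i.d. and Assumption~\ref{Ass_G} holds for every $g$. With $\epsilon=c_0(Un)^{-1/2}$, Lemma~\ref{Lem_slot} applies to all slots and gives $R(T)\gtrsim|F|\Psi_2$. With $\epsilon=c_0$, it applies to at least $2^{-20}K$ slots and gives $R(T)\gtrsim mKU=|F|\Psi_4$.

For the remaining terms, take $a=g$. Let $H_0:=\lfloor U/g\rfloor$ if this number is at least $100\ell^2$, and let $H_0:=1$ otherwise. In the first case $gH_0\ge U/2$, and in the second case $\sqrt{U/g}\le11\ell$. We use the sparse family when $H=1$ and the dense family when $H>1$.

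\emph{Term $\Psi_3$.} Take $H=H_0$ if $\gamma>0$ and $H=1$ if $\gamma=0$. Let $M=\lceil2^{20}Hn\rceil$ and $\epsilon=c_0M^{-\rho}$. Then $M\ge H$ and $z_t\le2^{-20}$ for all $t$. If $H=1$, Lemma~\ref{Lem_slot} gives $R(T)\gtrsim|F|gn^{1-\rho}\gtrsim|F|\Psi_3/\ell$. If $H>1$, it gives $R(T)\gtrsim|F|gH^{1/2-\rho}n^{1-\rho}/\sqrt\ell\gtrsim|F|\Psi_3/\sqrt\ell$.

\emph{Term $\Psi_1$.} Take $H=H_0$, $M=\lceil(gHn)^{1-2\beta}\rceil$ and $\epsilon=c_0(gHn)^{-\beta}$. The amplitude is admissible because $(1-2\beta)\rho=\beta$, and $a\epsilon^2z_t\le c_0^2\le2^{-20}$. There are three cases.
\begin{itemize}
\item If $H=1$, then $R(T)\gtrsim|F|gn(gn)^{-\beta}\ge|F|\Psi_1\sqrt{g/U}\gtrsim|F|\Psi_1/\ell$.
\item If $H>1$ and $M\ge100\ell^2$, then $R(T)\gtrsim|F|gn\epsilon\sqrt{H/\ell}\gtrsim|F|\Psi_1/\sqrt\ell$.
\item If $H>1$ and $M<100\ell^2$, then $\Psi_1\le\sqrt{2gnM}\le15\ell\,\Psi_2$, and the bound for $\Psi_2$ suffices.
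\end{itemize}

Since $\ell\le5\log K$, the claimed bound holds on average over $\theta$, and hence for some $\theta$. For $g=1$, all these instances have i.i.d. users. For $g=U$, we always have $H=1$ and $U/g=1$, so no factor $\ell$ is lost. In that case, we may also fix an arrival sequence on which the regret is at least its average.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{Thm_exact}}\label{App_exact}

For a file $f$ and a cube $p$ of stage $j$, add the noise terms $d_{f,s,i}-\mu_f(x_{s,i})$ of the first $\bar N_j$ samples in $p$, or of all samples if there are fewer. Let $\xi_{f,j,p}$ be this sum divided by $\bar N_j$, and let $\zeta_{f,j,p}:=\max\{|\xi_{f,j,p}|-\bar\epsilon_j,0\}$. The Azuma--Hoeffding inequality gives
\begin{align}\label{Eq_zeta}
\E\zeta_{f,j,p}\le\int_{\bar\epsilon_j}^\infty2e^{-2\bar N_jy^2}dy\le\bar\epsilon_j\,e^{-2|J_*-j|}\le\epsilon_{J_*}e^{-|J_*-j|}.
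\end{align}

If $j_f(x)=j$, then $|\hat\mu_f(x)-\mu_f(x)|\le\kappa\bar\epsilon_j+\zeta_f(x)$. Here, $\zeta_f(x):=\zeta_{f,j-1,p}$ for the cube $p$ of stage $j-1$ that contains $x$, and $\zeta_f(x):=0$ if $j=0$. Since $C_t$ maximizes the weighted sum of indices, the regret of slot $t$ is at most
\begin{align}\label{Eq_split}
\sum_i\sum_{f\in C_t^*}\zeta_f(x_{t,i})+\sum_i\sum_{f\in C_t}\big(2\kappa\bar\epsilon_{j_f(x_{t,i})}+\zeta_f(x_{t,i})\big).
\end{align}

In the first sum, the contexts and $C_t^*$ are deterministic. We bound $\zeta_f(x)$ by the sum of $\zeta_{f,j,p}$ over the cubes of all stages that contain $x$. By~\eqref{Eq_zeta}, the total expected contribution is at most $3mUT\epsilon_{J_*}$.

For the second sum, fix $f$ and a cube of stage $j$. At most $\bar N_j+U$ users in this cube are served in slots in which $f$ is cached and at whose start the cube is not ready. The total expected contribution is therefore at most
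\begin{align*}
2\kappa mUT\epsilon_{J_*}+2\kappa|F|\sum_{j<J_*}2^{jD}(\bar N_j+U)\epsilon_j+|F|\,2^{J_*D}\epsilon_{J_*}\sum_{j\ge1}(\bar N_j+U)e^{-|J_*-j+1|}.
\end{align*}
Since $\alpha<D$, the terms of both series decay geometrically in $|J_*-j|$, up to the factor $1+|J_*-j|$. Hence, with constants depending only on $\alpha$, $D$ and $L_0$,
\begin{align*}
R(T)=O\Big(|F|\,\epsilon_{J_*}\big[Un+2^{J_*D}(\epsilon_{J_*}^{-2}+U)\big]\Big).
\end{align*}
Finally, $\epsilon_*/2\le\epsilon_{J_*}\le\epsilon_*$ and $2^{J_*D}\le2^D\epsilon_*^{-1/\rho}$. The definition of $\epsilon_*$ gives $\epsilon_*^{-1/\rho}\le n$ and $\epsilon_*^{-1/\rho-2}=\epsilon_*^{-1/\beta}\le Un$. Thus $R(T)=O(|F|Un\epsilon_*)$, as claimed.\hfill$\blacksquare$

\end{document}
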